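# Tight Bounds under ETH for Approximating a Largest Minimally Generalized Linear Interval Graph Pattern

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Yamasaki and Shoudai showed that a minimally generalized linear interval graph pattern explaining a finite set of interval graphs can be found in polynomial time. Such a pattern may be much smaller than the largest one. We determine how well the largest size can be approximated for $k$ graphs with at most $n$ vertices each. For $k=2$, a largest pattern can be found in polynomial time. For every fixed $k\ge3$, we give a polynomial time algorithm with ratio $(k+1)^{\log n/\log\log n}$. Under the randomized Exponential Time Hypothesis (ETH), the base $k+1$ cannot be replaced by $k^\beta$ for an absolute constant $\beta>0$, nor by $k^{1-\varepsilon}$ when $k$ is sufficiently large in terms of $\varepsilon$. The threshold under this hypothesis is therefore $n^{\Theta(\log k/\log\log n)}$. We obtain the same threshold for the maximum agreement subtree of a fixed number $k\ge3$ of rooted trees of unbounded degree.

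**key words:** *interval graphs, graph structured patterns, hardness of approximation, Exponential Time Hypothesis, maximum agreement subtree*

## 1. Introduction

Interval graphs record the overlaps among intervals on a line, and they model data such as DNA fragments and schedules. To describe the structure shared by several such graphs, Yamasaki and Shoudai [16] introduced *linear interval graph patterns*. These are interval graphs in which some simplicial vertices are variables that may be replaced by arbitrary interval graphs. A pattern explaining a set $S$ is *minimally generalized* if no pattern with a strictly smaller language explains $S$. The main theorem of [16] finds one such pattern in polynomial time.

Minimality does not guarantee that a pattern retains much of the common structure. In Sect. 2 we give two graphs with about $n$ vertices that have one minimally generalized pattern of size 7 and another of size $n-2$. This paper asks how far the theorem of [16] can be strengthened by a guarantee on the size of the output. For $k$ graphs with at most $n$ vertices each, we prove the following.

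1. For $k=2$, a largest minimally generalized pattern can be found in polynomial time (Theorem 1).
2. For fixed $k$ and $c\ge1$, the ratio $(k+1)^{\log n/(c\log\log n)}$ is achievable in time $2^{O(\log^c n)}$ (Theorem 2). The case $c=1$ is polynomial time.
3. Under the randomized ETH, the base $k+1$ cannot be replaced by $k^\beta$ for any $k\ge3$, where $\beta>0$ is an absolute constant. For each $\varepsilon>0$ and all sufficiently large $k$, it cannot be replaced by $k^{1-\varepsilon}$ (Theorem 3).
4. Unless P = NP, polynomial time gives no constant ratio for $k=3$. If $k$ is unbounded, it gives no ratio $N^{1-\varepsilon}$, where $N$ is the total input size (Theorem 4).

Among related works, Angluin [2] proved that finding a longest descriptive string pattern is NP-hard. Shoudai, Uchida and Miyahara [14] proved NP-completeness for size-optimizing versions of the minimal language problem for unordered tree patterns. We know of no earlier approximation bounds for interval graph patterns.

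The closest approximation results concern the maximum agreement subtree problem (MAST), and are summarized by Guillemot et al. [8]. Hein, Jiang, Wang and Zhang [9] showed that MAST for three trees has no polynomial time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial time algorithms. The upper bound recorded in [8] is $n/\log n$. A constant ratio is known when both the number and the height of the trees are bounded [7]. We improve both bounds for every fixed number $k\ge3$ of rooted trees: the upper bound becomes $n^{O(1/\log\log n)}$, and the lower bound becomes $n^{\Omega(1/\log\log n)}$ under the randomized ETH (Theorem 5).

Our lower bounds nest copies of an instance inside itself, an idea used in [9]. They start from the subexponential time hardness of independent set due to Chalermsook, Laekhanukit and Nanongkai [5], who also used it to obtain polynomial time inapproximability. The algorithm uses color coding [1]. Its main new ingredient is a matching routine that loses nothing on a few heavy tuples and only a constant factor on all the others.

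Section 2 defines patterns and gives a recurrence for their largest size. Section 3 presents the algorithms, and Sect. 4 the lower bounds. Section 5 treats agreement subtrees, and Sect. 6 concludes.

## 2. Linear Interval Graph Patterns and Their Sizes

All graphs are finite, simple and nonempty, and logarithms have base 2. We write $X+Y$ for the disjoint union. The graph $K_a*X$ is obtained from $X$ by adding $a$ universal vertices. A vertex is *simplicial* if its neighbors form a clique. A *module* is a vertex set such that each outside vertex is adjacent to all or none of it.

**Definition 1** ([16]): A *linear interval graph pattern*, or simply a *pattern*, is an interval graph $g$ with a distinguished set of pairwise nonadjacent simplicial vertices, called *variables*. The other vertices are *constants*. The *size* $|g|$ counts both constants and variables.

To *substitute* a pattern $f$ for a variable $h$, delete $h$ and join every vertex of $f$ to every former neighbor of $h$. The result is again a pattern. Patterns obtained by substituting for variables of $g$ are *instances* of $g$. The language $L(g)$ consists of the instances without variables, up to isomorphism.

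Variable labels are omitted, since in a linear pattern they are all distinct. We regard an interval graph as a pattern without variables. An instance of $g$ is partitioned into modules, the *images* of the vertices of $g$, and the quotient of this partition is $g$. Whether $G\in L(g)$ can be decided in polynomial time [16, Theorem 3].

**Definition 2:** A pattern $g$ *explains* a tuple $\mathbf X=(X_1,\dots,X_k)$ of interval graphs if every $X_i$ is in $L(g)$. It is *minimally generalized* if, in addition, no pattern $f$ with $L(f)\subsetneq L(g)$ explains $\mathbf X$. Let $\mathrm{opt}(\mathbf X)$ be the largest size of a pattern explaining $\mathbf X$. The problem MAX-MINL($k$) is to find a largest minimally generalized pattern explaining a given $k$-tuple.

We write $n$ for the largest number of vertices of an input graph, so $\mathrm{opt}(\mathbf X)\le n$. An algorithm has *ratio* $\rho$ if its output has size at least $\mathrm{opt}(\mathbf X)/\rho$. Lemma 2 will show that $\mathrm{opt}(\mathbf X)$ is attained by a minimally generalized pattern. Ratios involving $\log\log n$ are meant for large $n$.

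We work with modular decomposition, which plays the role of the labeled PQ-trees of [10], [16]. A pattern with at least two vertices has *type P* if it is disconnected, *type U* if it has a universal vertex, and *type Q* otherwise. Interval graphs have no induced 4-cycle, so type U means exactly that the complement is disconnected.

A graph is *prime* if it has at least four vertices and its only nonempty modules are the singletons and the whole vertex set. We use two theorems of Gallai [6].

- If a graph and its complement are connected and it has at least two vertices, then its maximal proper modules partition the vertex set. This is the only partition into modules with a prime quotient.
- A prime comparability graph has exactly two transitive orientations, each the reverse of the other.

The partition and the orientations are computable in polynomial time [11].

**Definition 3:** The *children* of an interval graph $X$ are its components if $X$ has type P. If $X$ has type U, its only child is $X-u$ for one fixed universal vertex $u$. If $X$ has type Q, its children are the subgraphs induced by the maximal proper modules. The *pieces* of $X$ are $X$ and its descendants.

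The *skeleton* of a pattern of type Q is obtained by replacing with one variable each maximal proper module that is a simplicial vertex of the quotient.

The pieces form a laminar family, so $X$ has fewer than $2|X|$ pieces.

**Lemma 1:**

(1) A pattern $g$ with $|g|\ge2$ has the same type as each of its instances. For type Q, the maximal proper modules of an instance are the images of those of $g$.

(2) Let $g$ have type Q. The modules at nonsimplicial vertices of its quotient are cliques of constants. The skeleton of $g$ is a pattern, $g$ is an instance of it, and every instance of $g$ has the same skeleton.

(3) There are at most two isomorphisms between two prime interval graphs, and they can be found in polynomial time.

*Proof.* (1) In a graph with at least two vertices, replacing vertices by nonempty modules does not change whether the graph or its complement is connected. For type Q, the images of the maximal proper modules form a partition into modules with the same prime quotient.

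(2) Suppose a vertex of the quotient has two nonadjacent neighbors. Then no vertex of its module is simplicial in $g$. Two nonadjacent vertices in that module would give an induced 4-cycle. So the module is a clique of constants.

Two adjacent simplicial vertices of the quotient would form a module, which is impossible. Hence the variables of the skeleton are pairwise nonadjacent and simplicial. The underlying graph of the skeleton is an induced subgraph of $g$, so it is an interval graph. The other assertions follow from (1).

(3) An interval representation gives a transitive orientation of the complement, by the relation "lies entirely to the left of". In this order, the predecessor sets form a chain under inclusion, and so do the successor sets. Two vertices with equal numbers of predecessors and of successors would therefore form a module. So these two numbers identify a vertex. An isomorphism carries the orientation to one of the two transitive orientations for the other graph, and this choice determines it. □

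The next lemma runs the refinement method of [16] from an arbitrary starting pattern.

**Lemma 2:** Given a pattern $g$ explaining $\mathbf X$, a minimally generalized pattern of size at least $|g|$ explaining $\mathbf X$ can be found in polynomial time.

*Proof.* We first show that $L(f)\subseteq L(g)$ implies that $f$ is an instance of $g$. Let $p=\max\{4,|g|+1\}$, and let $G$ be obtained from $f$ by substituting a $p$-vertex path for every variable. Then $G\in L(g)$. Each substituted path $R$ is a module of $G$ and induces a prime graph.

Suppose the image $Y$ of a vertex of $g$ meets $R$ without containing it. Then $|Y\cap R|=1$ by primality. Moreover $Y\subseteq R$, since otherwise $R\setminus Y$ would be a module with $p-1$ vertices. Hence either $R$ lies in one image, or it meets $p>|g|$ images. The latter is impossible, so every substituted path lies in the image of a variable of $g$. Contracting the paths back to variables exhibits $f$ as an instance of $g$.

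Call the following patterns *basic*: one constant, two nonadjacent variables, a constant adjacent to a variable, and all skeletons. A pattern of type U has a universal constant, because a universal variable forces the pattern to be a clique. Together with Lemma 1, this shows that every pattern except a single variable is an instance of a basic pattern. Thus, if $g$ is not minimally generalized, substituting some basic pattern for one of its variables gives a pattern that still explains $\mathbf X$.

If this basic pattern is a skeleton, it is the skeleton of its image $Y$ in $X_1$, which is a module of type Q. Such a module is a piece of $X_1$. Indeed, if $Y$ is properly contained in a piece $Z$, then it lies in a child of $Z$, because $Y$ is connected, has no universal vertex, and is a proper module of $Z$.

So there are only polynomially many substitutions to try, and each is tested with [16, Theorem 3]. We apply successful ones until none remains. No step decreases the size, and each step increases the size or the number of constants. Hence there are at most $2n$ steps. □

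**Example 1:** Let $R$ be a path with $p\ge4$ vertices. Put $C=K_1*(K_1+K_2+R)$ and
$$X_1=C+K_1*(K_1+K_1),\qquad X_2=C+K_1*(K_2+K_2).$$
Here $n=p+9$. With variables $x$ and $y$, the pattern $C+K_1*(x+y)$ explains both graphs and has size $n-2$, which is optimal.

The pattern $K_1*(K_2+x)+K_1*(K_1+y)$ also explains both graphs, and has size 7. The images of $x$ are forced to be $K_1+R$ and $K_2$, and those of $y$ are forced to be $K_1$ and $K_2+R$. No basic pattern explains either pair, so this pattern is minimally generalized.

We now derive a recurrence for $\mathrm{opt}$. If all $X_i$ have type P, a *child tuple* consists of one component of each $X_i$. A *matching* is a set of child tuples in which no component occurs twice. For a function $w$ on tuples, we write $w(M)=\sum_{e\in M}w(e)$.

If all $X_i$ have type Q, an *alignment* consists of isomorphisms from the quotient of $X_1$ to the quotients of $X_2,\dots,X_k$ that preserve the sizes of the modules at nonsimplicial vertices. An alignment $\varphi$ associates a tuple $\mathbf X_{\varphi,q}$ of children with each vertex $q$ of the quotient of $X_1$. By Lemma 1(3), there are at most $2^{k-1}$ alignments.

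**Lemma 3:** The value $\mathrm{opt}(\mathbf X)$ is 1 except in the following cases.

**(U)** All $X_i$ have type U. Then $\mathrm{opt}(\mathbf X)=1+\mathrm{opt}(\mathbf X')$, where $\mathbf X'$ is the tuple of their children.

**(Q)** All $X_i$ have type Q and an alignment exists. Let $a$ be the number of constants in the skeleton of $X_1$. Then
$$\mathrm{opt}(\mathbf X)=a+\max_\varphi\sum_{q\text{ simplicial}}\mathrm{opt}(\mathbf X_{\varphi,q}).$$

**(P)** All $X_i$ have type P. If they have equally many components, then $\mathrm{opt}(\mathbf X)=\max_M\mathrm{opt}(M)$ over all matchings $M$. Otherwise, let $X_j$ have the fewest components. Then
$$\mathrm{opt}(\mathbf X)=1+\max_{C}\ \max_{M\text{ not using }C}\mathrm{opt}(M),$$
where $C$ ranges over the components of $X_j$. In both subcases, $\mathrm{opt}(\mathbf X)\le\max_M\mathrm{opt}(M)$ over all matchings.

The recurrence is constructive. Given a choice on the right-hand side and any patterns explaining its tuples, one can assemble in polynomial time a pattern explaining $\mathbf X$. Its size is at least the right-hand expression with the sizes of the given patterns in place of $\mathrm{opt}$.

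*Proof.* A single variable explains every tuple. Let $g$ explain $\mathbf X$ with $|g|\ge2$. By Lemma 1, all $X_i$ have the type of $g$.

(U) Deleting a universal constant from $g$ leaves a pattern explaining $\mathbf X'$, since the universal vertices of a graph are interchangeable. Conversely, a universal constant can be added to any pattern explaining $\mathbf X'$.

(Q) By Lemma 1, the images of the maximal proper modules of $g$ define an alignment $\varphi$. The modules at nonsimplicial vertices contribute $a$ constants, and the module at a simplicial vertex $q$ explains $\mathbf X_{\varphi,q}$. Conversely, patterns explaining these tuples can be substituted into the skeleton of $X_1$.

(P) In each $X_i$, the image of an isolated variable of $g$ is a nonempty union of components, and we select one of them. The image of any other component of $g$ is one component of $X_i$. This gives a matching $M$ whose tuples are explained by the components of $g$, so $|g|\le\mathrm{opt}(M)$. If the numbers of components of the $X_i$ differ, then $g$ has an isolated variable. Dropping its tuple leaves a matching that misses a component of $X_j$. This proves the upper bounds.

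Conversely, if the numbers are equal, extend $M$ to cover all components. Assign a single variable to each new tuple, and take the disjoint union of the patterns. If the numbers differ, extend $M$ to cover all components of $X_j$ except $C$. Every $X_i$ then has an uncovered component, and one more isolated variable absorbs the uncovered components. □

## 3. Finding Large Minimally Generalized Patterns

In this section $k$ is fixed, and constants in $O$-notation may depend on $k$.

**Theorem 1:** MAX-MINL(2) is solvable in polynomial time.

*Proof.* Evaluate Lemma 3 on all pairs of pieces, in increasing order of the size of the first piece. Case (P) requires only maximum weight bipartite matchings. Finally apply Lemma 2. □

For $k\ge3$, case (P) is weighted $k$-dimensional matching. Approximating it within a constant would lose that constant at every level of the recursion, and the depth can be linear in $n$. The following guarantee avoids this loss.

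**Lemma 4:** Consider a set of $k$-tuples over $k$ disjoint ground sets with $\nu$ elements in total, and nonnegative integer weights $w$ bounded by a polynomial in $n$. For every integer $s\ge1$, one can find in time $2^{O(s)}(\nu n)^{O(1)}$ a matching $M$ such that
$$w(M)\ge w(A)+\frac{w(B)}{k+1}$$
whenever $A\cup B$ is a matching, $A\cap B=\emptyset$, and $|A|\le s$.

*Proof.* A heaviest matching with at most $t$ tuples can be found by color coding [1]. One constructs $2^{O(t)}\nu^{O(1)}$ colorings of the elements with $kt$ colors, such that every set of at most $kt$ elements receives distinct colors in one of them. For each coloring, dynamic programming over sets of colors finds a heaviest set of tuples in which no color repeats.

Let $M_0$ be a heaviest matching with at most $s$ tuples, and let $M_1$ be a heaviest matching with at most $(k+1)s$ tuples. Obtain $M_2$ from $M_0$ by repeatedly adding a heaviest tuple disjoint from those already chosen. Output the heavier of $M_1$ and $M_2$.

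Let $B_1$ consist of the tuples of $B$ that meet a tuple of $M_0$, and put $B_2=B\setminus B_1$. Since $B$ is a matching, $|B_1|\le ks$. Hence
$$w(M_1)\ge w(A)+w(B_1).$$
Every tuple of $B_2$ meets a greedily added tuple of at least its own weight, possibly itself. Each added tuple meets at most $k$ tuples of $B_2$. Since $w(M_0)\ge w(A)$, we obtain
$$w(M_2)\ge w(A)+w(B_2)/k.$$
Therefore
$$w(M)\ge\frac{w(M_1)+k\,w(M_2)}{k+1}\ge w(A)+\frac{w(B)}{k+1}.\qquad\square$$

**Lemma 5:** Let $s>k+1$ and $\delta=\log(k+1)/\log s$. Suppose every tuple $e$ has a value $\mu(e)\ge0$, not necessarily known, with $w(e)\ge\mu(e)^{1-\delta}$. Then the matching $M$ of Lemma 4 satisfies $w(M)\ge\mu(M^*)^{1-\delta}$ for every matching $M^*$.

*Proof.* Put $V=\mu(M^*)$, and assume $V>0$. Let $A=\{e\in M^*:\mu(e)>V/s\}$ and $B=M^*\setminus A$. Then $|A|<s$. For $e\in A$ we have $w(e)\ge\mu(e)V^{-\delta}$. For $e\in B$ we have
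$$w(e)\ge\mu(e)(s/V)^{\delta}=(k+1)\,\mu(e)V^{-\delta}.$$
Lemma 4 gives $w(M)\ge V^{-\delta}(\mu(A)+\mu(B))=V^{1-\delta}$. □

**Algorithm LARGE-PATTERN($s$)**

1. Process all $k$-tuples of pieces in increasing order of the size of the first piece. For each tuple, store one pattern assembled as in Lemma 3, or a single variable if none of the three cases applies.
2. In case (Q), try every alignment. In case (P), choose the matching by Lemma 4, using the sizes of the stored patterns as weights, and try every $C$ where required. Keep the largest result.
3. Apply Lemma 2 to the pattern stored for $\mathbf X$.

**Theorem 2:** For fixed $k$ and any integer $s>k+1$, LARGE-PATTERN($s$) runs in time $2^{O(s)}n^{O(1)}$. It outputs a minimally generalized pattern of size at least $\mathrm{opt}(\mathbf X)^{1-\delta}$, where $\delta=\log(k+1)/\log s$. In particular, for fixed $c\ge1$, the ratio
$$(k+1)^{\log n/(c\log\log n)}$$
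is achievable in time $2^{O(\log^c n)}$.

*Proof.* There are at most $(2n)^k$ tuples, and every stored pattern has size at most $n$. This gives the time bound.

We show by induction that the pattern stored for each tuple $\mathbf Y$ has size at least $\mathrm{opt}(\mathbf Y)^{1-\delta}$. For an integer $a\ge0$ and reals $z_j\ge0$,
$$a+\sum_j z_j^{1-\delta}\ge\Bigl(a+\sum_j z_j\Bigr)^{1-\delta}.$$
This proves the inductive step in cases (U) and (Q). In case (P), apply Lemma 5 with $\mu=\mathrm{opt}$, for an optimal $C$ if one is required. The same inequality accounts for the additional variable.

The ratio is thus at most $n^\delta=(k+1)^{\log n/\log s}$. Take $s=\max\{k+2,\lceil\log^c n\rceil\}$. □

## 4. Lower Bounds on the Approximation Ratio

We use the randomized ETH: for some $\eta>0$, no bounded-error randomized algorithm decides 3SAT on $\nu$ variables in time $O(2^{\eta\nu})$. Let $\alpha(F)$ be the independence number of a graph $F$. To *estimate $\alpha(F)$ within $\gamma$* is to output a number between $\alpha(F)/\gamma$ and $\alpha(F)$.

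The following result is the constant-degree consequence of the almost linear size gap reduction in [5, Theorem 5.2]; see also [4].

**Proposition 1** ([5]): Assume the randomized ETH. For every $\varepsilon\in(0,1)$ there is a $\Delta_0$ with the following property. For each fixed $\Delta\ge\Delta_0$, no randomized algorithm running in time $2^{O(m^{1-\varepsilon})}$ estimates $\alpha(F)$ within $\Delta^{1-\varepsilon}$ on $m$-vertex graphs of maximum degree at most $\Delta$.

A *$k$-edge-colored graph* is a graph $F$ on $\{1,\dots,m\}$ together with a proper edge coloring by colors $1,\dots,k$. Some colors may be unused. Let $\Pi_i$ be the partition of $V(F)$ whose blocks are the edges of color $i$ and the remaining single vertices. A vertex set is independent exactly when it meets every block of every $\Pi_i$ at most once. Complete graphs are trivial for our purposes, so we assume $\alpha(F)\ge2$.

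**Definition 4:** Let $F$ be $k$-edge-colored with $k\ge2$, and put $W=8m^2$. For $1\le i\le k$, let $G_i^0$ be the edgeless graph on $W$ vertices. For $d\ge1$ and $B\in\Pi_i$, define
$$C_{i,B}^d=K_1*\Bigl(K_1+\sum_{v\in B}K_v*G_i^{d-1}\Bigr),\qquad G_i^d=K_1+\sum_{B\in\Pi_i}C_{i,B}^d.$$
Write $\mathbf G^d=(G_1^d,\dots,G_k^d)$.

These graphs are built by taking disjoint unions and adding universal vertices, so they are interval graphs. Every $G_i^d$ is disconnected. The clique $K_v$ encodes the vertex $v$ of $F$ by its size.

**Lemma 6:** Each $G_i^d$ has between $Wm^d$ and $2Wm^d$ vertices, and
$$W\alpha(F)^d\le\mathrm{opt}(\mathbf G^d)\le2W\alpha(F)^d.$$

*Proof.* The graph $G_i^d$ consists of $m$ copies of $G_i^{d-1}$ and at most $1+2m+m(m+1)/2\le W$ other vertices. Since $m\ge2$, the bounds on the number of vertices follow.

Write $\alpha=\alpha(F)$ and $z_d=\mathrm{opt}(\mathbf G^d)$, so that $z_0=W$. It suffices to prove
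$$\alpha z_{d-1}\le z_d\le\alpha z_{d-1}+W,\tag{1}$$
because $1+\alpha+\dots+\alpha^d\le2\alpha^d$.

For the first inequality, let $I$ be a maximum independent set. For each $v\in I$, let $g_v$ be a copy of a largest pattern explaining $\mathbf G^{d-1}$. With new variables $x$ and $x_v$, consider
$$x+\sum_{v\in I}K_1*(x_v+K_v*g_v).$$
The vertices of $I$ lie in distinct blocks of $\Pi_i$. The summand for $v$ explains the component $C_{i,B}^d$ with $v\in B$, and $x$ absorbs the other components. The isolated copies of $K_1$ in Definition 4 ensure that the images of $x$ and $x_v$ are nonempty. So this pattern explains $\mathbf G^d$, and its size is at least $\alpha z_{d-1}$.

For the second inequality, we apply Lemma 3 at three levels. Any tuple with an entry $K_1$ has optimum 1.

First consider a tuple $(K_{v_i}*G_i^{d-1})_{i=1}^k$. If all $v_i$ equal $v$, repeated use of (U) gives the optimum $v+z_{d-1}\le m+z_{d-1}$. Otherwise, after $\min_i v_i$ uses of (U), one entry has type P and another has type U. The optimum is then $\min_i v_i+1\le m$.

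Next consider a tuple $(C_{i,B_i}^d)_{i=1}^k$. After one use of (U), each entry has at most three components, so a matching has at most three tuples. The set $B_1\cap B_2$ has at most one vertex, since no edge has two colors. Hence at most one tuple of the matching has all $v_i$ equal. By (P), the optimum is at most $1+3m+z_{d-1}$ if $\bigcap_iB_i\ne\emptyset$, and at most $1+3m$ otherwise.

Finally consider a matching of child tuples of $\mathbf G^d$. It has at most $m+1$ tuples. From each tuple whose blocks have a common vertex, select that vertex. The selected vertices lie in distinct blocks of every $\Pi_i$, so they are distinct and form an independent set. By (P),
$$z_d\le(m+1)(1+3m)+\alpha z_{d-1}\le W+\alpha z_{d-1}.$$
This proves (1). □

Suppose an algorithm with ratio $\rho$ returns a pattern of size $z$ for $\mathbf G^d$. Let $a$ be the least positive integer with $2Wa^d\ge z$. Lemma 6 gives
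$$\frac{\alpha(F)}{(2\rho)^{1/d}}\le a\le\alpha(F).\tag{2}$$
This does not require the returned pattern to be minimally generalized.

**Lemma 7:** Fix $k\ge2$, $c\ge1$, $\gamma>1$ and $\varepsilon\in(0,1)$. Suppose MAX-MINL($k$) has an algorithm with running time $2^{O(\log^c n)}$ and ratio $\gamma^{\log n/(c\log\log n)}$. Then, for every $\gamma'>\gamma^{1/(1-\varepsilon)}$, the independence number of an $m$-vertex $k$-edge-colored graph can be estimated within $\gamma'$ in time $2^{O(m^{1-\varepsilon})}$.

*Proof.* Run the algorithm on $\mathbf G^d$ with $d=\lceil m^{(1-\varepsilon)/c}/\log m\rceil$. As $m\to\infty$, we have $d\to\infty$. Lemma 6 gives
$$\log n=(1+o(1))\,d\log m=(1+o(1))\,m^{(1-\varepsilon)/c},$$
and hence $c\log\log n=(1-\varepsilon+o(1))\log m$.

The construction and the algorithm together take time $2^{O(m^{1-\varepsilon})}$. The factor in (2) is
$$2^{1/d}\,\gamma^{\log n/(dc\log\log n)}=\gamma^{1/(1-\varepsilon)+o(1)}.$$
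This is below $\gamma'$ for large $m$. Smaller instances are solved exhaustively. □

To reach $k=3$, we use a standard vertex splitting.

**Lemma 8:** Let $F$ have $m$ vertices and maximum degree at most $\Delta$. One can construct in polynomial time a 3-edge-colored graph $F'$ with $(2\Delta-1)m$ vertices such that, for $0<\eta<\Delta^{-2}$, an estimate of $\alpha(F')$ within $1+\eta$ yields an estimate of $\alpha(F)$ within $1/(1-\eta\Delta^2)$.

*Proof.* Replace each vertex by a path with $2\Delta-1$ vertices. Attach its incident edges to distinct odd-numbered vertices of the path. Color each path alternately with 1 and 2, and color the original edges with 3.

On each path, an independent set takes either all $\Delta$ odd-numbered vertices or at most $\Delta-1$ vertices. The paths of the first kind correspond to an independent set of $F$. On every other path, the $\Delta-1$ even-numbered vertices can be taken without conflict. Thus $\alpha(F')=\alpha(F)+(\Delta-1)m$.

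Since $m\le(\Delta+1)\alpha(F)$, we have $\alpha(F')\le\Delta^2\alpha(F)$. Subtracting $(\Delta-1)m$ from the estimate therefore gives a number between $(1-\eta\Delta^2)\alpha(F)$ and $\alpha(F)$. □

**Theorem 3:** Assume the randomized ETH. There are a constant $\beta>0$ and, for every $\varepsilon\in(0,1)$, an integer $k_0(\varepsilon)$ with the following property. For any fixed $c\ge1$, MAX-MINL($k$) has no algorithm with running time $2^{O(\log^c n)}$ and ratio $\gamma^{\log n/(c\log\log n)}$ in either of these cases:

(a) $k\ge3$ and $\gamma=k^\beta$;

(b) $k\ge k_0(\varepsilon)$ and $\gamma=k^{1-\varepsilon}$.

*Proof.* (b) Put $\varepsilon'=\varepsilon/4$ and $\Delta=k-1$. A graph of maximum degree at most $\Delta$ can be $k$-edge-colored in polynomial time [12]. Since $(1-\varepsilon')^2>1-\varepsilon$, all sufficiently large $k$ satisfy
$$k^{(1-\varepsilon)/(1-\varepsilon')}<\Delta^{1-\varepsilon'}.$$
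Lemma 7 with $\varepsilon'$ would then contradict Proposition 1 with $\varepsilon'$.

(a) By Proposition 1 with $\varepsilon=1/2$, there is a fixed $\Delta\ge4$ for which estimation within 2 is impossible in time $2^{O(\sqrt m)}$. Put $\eta=1/(2\Delta^2)$. By Lemma 8, estimation within $1+\eta$ is impossible in time $2^{O(\sqrt m)}$ on 3-edge-colored graphs. The same holds on $k$-edge-colored graphs for every $k\ge3$, since colors may be unused.

Lemma 7 with $\varepsilon=1/2$ now excludes $\gamma_0=(1+\eta)^{1/3}$ for every $k\ge3$. Part (b) excludes $\gamma=\sqrt k$ for $k\ge k_0(1/2)$. It remains to choose $\beta\in(0,1/2]$ with $k_0(1/2)^\beta\le\gamma_0$. □

With constant $d$, the same construction gives NP-hardness results.

**Theorem 4:** Unless P = NP, the following hold for polynomial time algorithms.

(a) No constant ratio is achievable for MAX-MINL(3).

(b) If $k$ is part of the input, no ratio $N^{1-\varepsilon}$ is achievable for any fixed $\varepsilon\in(0,1)$, where $N$ is the total number of vertices and edges of the input graphs.

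*Proof.* (a) For some fixed degree bound, it is NP-hard to estimate the independence number within some constant greater than 1 [3], [13]. If $\rho$ is constant, the factor in (2) is arbitrarily close to 1 for a sufficiently large constant $d$. Lemma 8 then gives a polynomial time algorithm for this NP-hard problem.

(b) Any graph $F$ on $\{1,\dots,m\}$ has a proper edge coloring with $k=m$ colors: color $uv$ by $u+v$ modulo $m$. In the construction of $G_i^d$, each vertex has at most $d(m+1)$ neighbors that are added after it. Hence $N=O(m^{d+4})$ for fixed $d$.

Take $d>8/\varepsilon$. With $\rho=N^{1-\varepsilon}$, the factor in (2) is at most $m^{1-\varepsilon/2}$ for large $m$. Estimating $\alpha(F)$ within this factor is NP-hard [17]. □

## 5. Maximum Agreement Subtrees

Let $T_1,\dots,T_k$ be rooted unordered trees whose leaves are bijectively labeled by the same $n$ labels. Every internal node has at least two children, and degrees are unbounded. For a set $A$ of labels, $T_i|A$ is the subtree connecting the leaves in $A$, with nodes that have one child suppressed. The set $A$ is an *agreement set* if all $T_i|A$ coincide. The problem $k$-MAST asks for a largest agreement set.

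**Theorem 5:** For fixed $k\ge3$ and $c\ge1$, $k$-MAST can be approximated within $(k+1)^{\log n/(c\log\log n)}$ in time $2^{O(\log^c n)}$. Under the randomized ETH, both lower bounds of Theorem 3 hold for $k$-MAST.

*Proof.* For a tuple $\mathbf u=(u_1,\dots,u_k)$ of nodes, one from each tree, let $\mu(\mathbf u)$ be the largest size of an agreement set lying below every $u_i$. If some $u_i$ is a leaf, this value is 0 or 1 and is computed directly. Otherwise, as in the two-tree recurrence of [15], $\mu(\mathbf u)$ is the maximum of

- $\mu(\mathbf u')$, where $\mathbf u'$ is obtained by replacing one $u_i$ with one of its children, and
- $\mu(M)$, where $M$ is a matching of tuples of children of $u_1,\dots,u_k$.

To see this, take a nonempty agreement set that lies below no single child of any $u_i$. Every $u_i$ is then its lowest common ancestor. The root of the common restriction splits the set into agreement sets lying below distinct children of each $u_i$. Conversely, the union of agreement sets for the tuples of a matching is an agreement set.

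Evaluate this recurrence from the leaves upward, storing an agreement set for every tuple and choosing matchings by Lemma 4. By Lemma 5 and induction, the set stored for $\mathbf u$ has size at least $\mu(\mathbf u)^{1-\delta}$. The upper bound follows as in Theorem 2.

For the lower bounds, let $F$ be $k$-edge-colored with $\alpha=\alpha(F)\ge2$. We nest trees as in [9]. Let $T_i^0$ be one leaf labeled by the empty word. The root of $T_i^d$ has a child for each $B\in\Pi_i$. Below this child we place, for each $v\in B$, a copy of $T_i^{d-1}$ with $v$ prefixed to every label. Nodes with one child are suppressed. The labels are the $n=m^d$ words of length $d$ over $V(F)$.

We claim that the optimum is $\alpha^d$. If $I$ is a maximum independent set, the words over $I$ induce the same complete $\alpha$-ary tree in every $T_i^d$. So they form an agreement set.

Conversely, let $A$ be an agreement set, and let $U$ be the set of first letters of its words. Suppose $|U|\ge3$ and $U$ contains an edge $uv$ of color $i$. Choose three words of $A$ starting with $u$, $v$ and a third letter. In $T_i^d$, the first two have a common ancestor that is not an ancestor of the third. In $T_j^d$ with $j\ne i$, their lowest common ancestor is the root. This contradicts agreement, so $|U|\le\max\{2,\alpha\}=\alpha$. The words of $A$ with a given first letter, with that letter deleted, form an agreement set at depth $d-1$. By induction, $|A|\le\alpha^d$.

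Thus (2) holds with $W=1$, and $\log n=d\log m$. The proof of Lemma 7 uses only (2) and the relation $\log n=(1+o(1))\,d\log m$, together with the fact that the instance can be built in time polynomial in $n$. So Lemma 7, and with it the proof of Theorem 3, applies to $k$-MAST. □

## 6. Conclusions and Future Work

Let $\lambda_k$ be the infimum of all $\lambda\ge0$ such that MAX-MINL($k$) has a polynomial time algorithm with ratio $n^{\lambda/\log\log n}$. Theorem 1 gives $\lambda_2=0$. Under the randomized ETH, Theorems 2 and 3 give
$$\beta\log k\le\lambda_k\le\log(k+1)\quad(k\ge3),\qquad \lambda_k=(1+o(1))\log k\quad(k\to\infty).$$
The same bounds hold for $k$-MAST. Under this hypothesis, they determine the size guarantee that can be added to the polynomial time theorem of [16], up to a factor in the exponent that tends to 1 as $k$ grows.

Two questions remain. The exact value of $\lambda_3$ is open. Also, the degree of the polynomial in Theorem 2 depends on $k$, and we have not determined the threshold for running times of the form $f(k)\,n^{O(1)}$ with an absolute exponent.
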